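# Seasonality Identifies Structural Shocks: A Sharp Order Condition without Invertibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $m$ seasonally unadjusted series with $S\ge3$ seasons. They follow a stable periodic autoregression whose error is a time-invariant causal moving average of $r$ uncorrelated shocks with unknown periodic variances, plus an unknown stationary component. The moving average may be non-invertible and of infinite order, and $r$ may exceed $m$. We prove that, for $r<(S-1)m$, the autocovariances of a Baire-generic model identify all seasonal impulse responses up to order and scale. Identification is global among all square-summable models that have at most $r$ such shocks and obey a dating convention. It uses no zero or sign restrictions, instruments or non-Gaussianity. The bound is sharp: if $r\ge(S-1)m$ and the stationary component has a spectral density bounded away from zero, identification fails on an open dense set. For three monthly series, the limit is 32 shocks. Our genericity condition excludes rational moving averages, so we treat finite orders separately. Almost every finite-order model with $r<(S-1)m$ is identified among models of the same orders if the moving average order is large enough. We give an explicit order when $r\le(S-2)(m-1)+1$.

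## 1 Introduction

Structural macroeconometrics usually treats seasonality as a nuisance. Dzikowski and Jentsch (2024) argue that removing it discards useful information, and propose structural periodic vector autoregressions (SPVARs) for the raw data. In their framework, however, periodicity makes identification more expensive. Full identification needs $m(m-1)/2$ restrictions in each season, or 36 in their trivariate monthly application, and they point out that such restrictions can be hard to defend. Their in-average scheme needs fewer restrictions but leaves the shocks correlated within seasons. Both schemes assume exactly $m$ shocks, recoverable from current and past data. This leaves open how much structural information seasonality itself contains.

Changes in variance identify the impact matrix of an invertible VAR; see Rigobon (2003), Lanne and Lütkepohl (2008) and Lewis (2021). Without invertibility, stationary second moments do not determine impulse responses (Lippi and Reichlin, 1994). Common remedies are external instruments (Plagborg-Møller and Wolf, 2022) and non-Gaussianity (Gouriéroux et al., 2020; Velasco, 2023).

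The closest earlier work is in signal processing. Tong et al. (1994) use periodic correlation to identify non-invertible filters, and Serpedin and Giannakis (1998) show that periodic modulation of one input does so under stationary noise. Multi-input results include Bölcskei et al. (2002), Bradaric et al. (2003) and Rahbar et al. (2004). These concern time-invariant finite filters and use known or designed input structure, or at least as many outputs as inputs. De Lathauwer and Castaing (2008) allow more sources than sensors in static mixtures. To our knowledge, the number of dynamic shocks that unknown periodic variances can identify has not been determined.

We show that this number is generically $(S-1)m-1$. The model has an unknown periodic autoregressive filter, so impulse responses may depend on the season of the shock. Any number of further shocks with constant variances may enter through a stationary component.

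The source of the bound is the following. The seasonal part of the error covariance factors as $M(z)\Theta(z)^*$, where $\Theta$ is the moving average and $M$ is an $(S-1)m\times r$ matrix. Causality makes $M$ analytic inside the unit circle and $\Theta^*$ analytic outside. If $r<(S-1)m$, the matrix $M$ of any competing model has an analytic left annihilator. Generically, this must also annihilate the true $M$, and the way the seasons enter $M$ then separates the shocks. Annihilators are familiar from subspace methods (Moulines et al., 1995). Here they are not observable, because $M\Theta^*$ has only $m$ columns.

Section 2 sets up the model. Section 3 states the identification theorem and its converse. Section 4 treats finite orders and estimation, and Section 5 concludes. The appendices contain the proofs.

## 2 Periodic Structural Moving Average Models

### 2.1 Model and Impulse Responses

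Let $S\ge3$, $r\ge1$ and $n=(S-1)m$. A prime denotes the transpose and a star the conjugate transpose. The $m$-dimensional process $\{y_t\}$ satisfies

$$A_t(L)\,(y_t-\mu(t))=\epsilon_t,\qquad \epsilon_t=\Theta(L)w_t+u_t. \tag{1}$$

The components are as follows.

- The mean $\mu(t)$ and the filter $A_t(L)=I_m-\sum_{k=1}^pA_k(t)L^k$ have period $S$. The filter is stable: it has a causal inverse $\sum_{k\ge0}\Phi_k(t)L^k$ with geometrically decaying coefficients.
- The $m\times r$ series $\Theta(z)=\sum_{k\ge0}\Theta_kz^k$ has real square-summable coefficients and columns $\theta_1,\dots,\theta_r$.
- The shocks $w_t$ are centered and serially uncorrelated, with covariance $V(t)=\operatorname{diag}(v_1(t),\dots,v_r(t))>0$ of period $S$.
- The centered stationary process $u_t$ is uncorrelated with $\{w_t\}$. It has a spectral density $f(z)\sim\sum_h\operatorname{Cov}(u_{t+h},u_t)z^h$ on $|z|=1$.

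We call $(A,\Theta,v,f)$ a *structure*. Two structures are *observationally equivalent* if they give $y_t$ the same autocovariances. The response at horizon $k$ to unit shocks in season $s$ is

$$\Theta^{SIR}_k(s)=\sum_{l=0}^k\Phi_{k-l}(s+k)\,\Theta_l .$$

For $r=m$, constant invertible $\Theta$ and $u_t=0$, this is the SPVAR of Dzikowski and Jentsch (2024) with diagonal seasonal matrices $\Lambda(s)$. The substantive restriction in (1) is that $\Theta$ does not depend on the season. Some such restriction is needed, since otherwise the standardized shocks could be rotated separately in each season.

The shocks also need a dating convention. Recall that an inner function, or causal all-pass filter, is a bounded analytic function on the unit disc with modulus one almost everywhere on the circle. We call a structure *primitive* if, for each $i$, $\theta_i(0)\ne0$ and $\theta_i$ is not divisible in the Hardy space $H^2$ by $b(z^S)$ for any nonconstant inner function $b$.

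Delaying a shock, or passing it through an all-pass filter in $L^S$, leaves it a periodic white noise. Dividing out these factors therefore turns any structure with nonzero columns into an observationally equivalent primitive one. Primitivity is far weaker than invertibility. For polynomials, it fails only if all entries of some $\theta_i$ vanish at zero or at $S$ equally spaced points of a circle $|z|=\rho<1$.

### 2.2 Seasonal Covariance Structure

Let $\omega=e^{2\pi\mathrm i/S}$, take seasonal indices modulo $S$, and write

$$V(t)=\sum_{j=0}^{S-1}C_j\,\omega^{-jt},\qquad C_j=\operatorname{diag}(c_{1j},\dots,c_{rj}),\qquad C_{-j}=\overline{C_j}.$$

The vector $c_i=(c_{i1},\dots,c_{i,S-1})$ describes the deviations of $v_i$ from its mean $c_{i0}$.

Any periodic kernel can be expanded as $G(t+h,t)=\sum_jG_{j,h}\omega^{-jt}$. With $G_j(z)=\sum_hG_{j,h}z^h$, its *symbol* is the block matrix $\mathbf G(z)=(G_{k-l}(\omega^kz))_{k,l=0}^{S-1}$; compare Gladyshev (1961). The symbol describes the action of $G$ on $(\hat x(\omega^lz))_l$, where $\hat x(z)=\sum_tx_tz^t$. Composition and adjoints of kernels thus become products and adjoints of symbols. The covariance symbol of $\epsilon_t$ has blocks

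$$\mathbf G_{kl}(z)=\Theta(\omega^kz)\,C_{k-l}\,\Theta(\omega^lz)^*+\mathbf 1(k=l)\,f(\omega^kz). \tag{2}$$

Its off-diagonal blocks are determined by

$$F(z)=M(z)\Theta(z)^*,\qquad M(z)=\sum_{k\ge0}M_kz^k=\begin{pmatrix}\Theta(\omega z)C_1\\ \vdots\\ \Theta(\omega^{S-1}z)C_{S-1}\end{pmatrix}. \tag{3}$$

The blocks of $F$ satisfy $F_j(z)^*=F_{-j}(\omega^jz)$. Hence $F$ is determined by its coefficients of $z^{-h}$, $h\ge0$, which we collect in

$$\Psi=\Big(\sum_{k\ge0}M_k\Theta_{k+h}'\Big)_{h\ge0}. \tag{4}$$

## 3 Identification through Seasonality

### 3.1 Global Identification

The first assumption says that the shocks have different seasonal patterns.

**Assumption 3.1 (Distinct Seasonal Profiles).** All $c_{ij}$ are nonzero. For $i\ne l$, there are no $\alpha\in\mathbb C$ and $d\in\mathbb Z$ such that $c_{ij}=\alpha\omega^{dj}c_{lj}$ for $j=1,\dots,S-1$.

Thus no demeaned variance profile is a multiple of a cyclic shift of another.

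For the second assumption, let $\mathcal N$ be the field of quotients of bounded analytic functions on the disc, identified with their boundary values. It contains $H^2$ and all rational functions. The measurable functions on the circle form a vector space over $\mathcal N$. Let $\mathcal F$ be the subspace spanned by the entries of $f(\omega^kz)$, $k=0,\dots,S-1$.

**Assumption 3.2 (No Exact Forward–Backward Relation).** The monomials of degrees $1,\dots,r+1$ in the $Smr$ entries of $\overline{\Theta(\omega^kz)}$, $k=0,\dots,S-1$, are linearly independent over $\mathcal N$ modulo $\mathcal F$.

The condition rules out exact algebraic relations between the time-reversed responses and causal filters. Its simplest instance, $\bar\theta\notin\mathcal N$ for a scalar $\theta$, is the condition of Douglas et al. (1970) for $\theta$ to be cyclic for the backward shift. Assumption 3.2 is generic by Theorem 3.2, but it fails for every rational $\Theta$. Section 4 therefore treats finite orders by a different method.

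**Theorem 3.1 (Global Identification).** *Let $r<(S-1)m$, and let a primitive structure with $r$ shocks satisfy Assumptions 3.1 and 3.2. Consider any observationally equivalent primitive structure with $\tilde r\le r$ shocks and any finite autoregressive order. Then $\tilde r=r$ and, after reordering the shocks, there is a real nonsingular diagonal matrix $\Delta$ such that*

$$\widetilde\Theta^{SIR}_k(s)=\Theta^{SIR}_k(s)\,\Delta\quad\text{for all }k,s,\qquad \widetilde C_j=\Delta^{-2}C_j\quad\text{for }j\ne0 .$$

The competing structure need not satisfy either assumption. The restriction $\tilde r\le r$ is unavoidable, since one shock can always be split into two with the same responses. The theorem thus identifies $r$ as the smallest number of shocks compatible with the data. A unit-effect normalization removes $\Delta$.

### 3.2 Genericity and the Sharp Order Condition

Let $\mathcal P_r$ be the set of pairs $(\Theta,v)$ with absolutely summable $\Theta$ and positive $v$, with the $\ell^1$ topology. A subset is *residual* if it contains a countable intersection of open dense sets.

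**Theorem 3.2 (Sharp Order Condition).** *Fix a stable filter $A$ and a spectral density $f$.*

*(i) If $r<(S-1)m$, the hypotheses of Theorem 3.1 hold on a residual subset of $\mathcal P_r$. Moreover, there is a real series $\varphi$ with geometrically decaying coefficients such that, for every square-summable $\Theta$, the series $\Theta+t\varphi$ satisfies Assumption 3.2 for all but finitely many $t\in\mathbb R$.*

*(ii) If $r\ge(S-1)m$ and the eigenvalues of $f$ are bounded away from zero, identification fails on an open dense subset of $\mathcal P_r$. Every neighborhood of such a point contains uncountably many pairs that, with the same $A$ and suitable spectral densities, form primitive structures observationally equivalent to the given one. No two of them have the same impulse responses up to order and scale.*

Three quarterly series therefore generically identify up to 8 shocks, one monthly series up to 10, and three monthly series up to 32.

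**Remark 3.1 (Pooling over Seasons).** A time-invariant VAR uses only autocovariances averaged over seasons. If $f$ is bounded away from zero, so is the corresponding pooled spectral density. It is then compatible with any absolutely summable response function: give the shock a small variance and assign the remainder to $u_t$. The identifying information thus lies in the seasonal variation of the autocovariances. It is lost by pooling, or by any adjustment that makes the series stationary.

**Remark 3.2 (Variance Levels).** Fix $A$ and the scales in Theorem 3.1. By (2), the admissible variances are exactly $v_i+\kappa_i$, for constants $\kappa_i$ such that $v_i+\kappa_i>0$ and $f-\sum_i\kappa_i\theta_i\theta_i^*\ge0$ almost everywhere. Variance decompositions are therefore only set-identified in general.

## 4 Finite-Order Models and Estimation

Let $\mathcal C(p,q,r)$ be the class of structures with $r$ shocks, autoregressive order at most $p$, $\deg\Theta\le q$, positive definite $f$, and $\operatorname{Cov}(u_{t+h},u_t)=0$ for $h>q$. The coefficients of $A$, $\Theta$, $v$ and $f$ range over an open subset of a Euclidean space.

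**Theorem 4.1 (Identification with Finite Orders).** *Suppose that one of the following holds:*

*(i) $r\le(S-2)(m-1)+1$ and $q\ge2\lceil r/m\rceil+2$;*

*(ii) $r<(S-1)m$ and $q\ge q_0$, for a finite constant $q_0$ that depends only on $(S,m,r)$.*

*Then Lebesgue-almost every structure in $\mathcal C(p,q,r)$ has the following property. Any observationally equivalent structure in $\mathcal C(p,q,\tilde r)$ with $\tilde r\le r$ has the same $A$ and satisfies the conclusions of Theorem 3.1.*

For three monthly series, part (i) covers 6 shocks when $q\ge6$ and 21 shocks when $q\ge16$. Our proof of part (ii) gives no numerical value for $q_0$. For a given $q$, Lemma C.1 reduces the claim to two rank conditions at a single parameter value.

For estimation, suppose that $N$ cycles are observed. Let $\gamma$ collect the autocovariances of $y_t$ in all seasons up to lag $p+q$, with sample version $\hat\gamma$. We proceed in three steps.

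1. Estimate $A$ from the extended Yule–Walker equations
$$\operatorname{Cov}(y_t,y_{t-q-j})=\sum_{k=1}^pA_k(t)\operatorname{Cov}(y_{t-k},y_{t-q-j}),\qquad j=1,\dots,p. \tag{5}$$
2. Compute the implied autocovariances of $\epsilon_t$ up to lag $q$, and from them $\widehat\Psi$.
3. Normalize the first entry of each $\theta_i(0)$ to one. Minimize $|\widehat\Psi-\Psi|^2$ over a compact, permutation-invariant set of values $(c_i,\theta_i)_{i\le r}$ whose interior contains the true value.

**Corollary 4.1 (CLT for Seasonal Impulse Responses).** *Under (i) or (ii) of Theorem 4.1, the following holds for almost every structure in $\mathcal C(p,q,r)$. If $\sqrt N(\hat\gamma-\gamma)$ is asymptotically normal, then, up to the order of the shocks, any finite collection of estimated normalized seasonal impulse responses is $\sqrt N$-consistent and jointly asymptotically normal.*

## 5 Conclusion

Seasonal variances can take the place of season-by-season identifying restrictions. In model (1), second moments generically identify the responses to fewer than $(S-1)m$ seasonally heteroscedastic shocks, without invertibility. With a nondegenerate stationary component and otherwise unrestricted responses, this bound cannot be raised.

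As with other statistical identification schemes, the shocks still need economic labels. Our results concern identification and pointwise asymptotics. We have not studied finite samples, where estimates may be imprecise if the variance profiles are nearly flat or $r$ is close to the bound.

## Appendix A: Proof of Theorem 3.1

We use standard facts on Hardy spaces and inner functions from Koosis (1998). Identities on the circle hold almost everywhere. A tilde marks the competing structure.

**Lemma A.1.** *Let $r<n$. For $k=1,\dots,S-1$, let $P_k$ and $Q_k$ be complex $r\times r$ matrices with $P_k$ invertible. Suppose that the matrix with block rows $(X_kP_k,\ X_kQ_k)$ has rank at most $r$ for all $X_k\in\mathbb C^{m\times r}$. Then $P_k^{-1}Q_k$ does not depend on $k$.*

*Proof.* Put $T_k=P_k^{-1}Q_k$. The rows of block $k$ are arbitrary vectors of the form $(x,xT_k)$. Suppose that $xT_k\ne xT_l$ for some $x$. Use this $x$ in one row of block $k$ and one row of block $l$. Since $n-2\ge r-1$, we can complete $x$ to a basis in $r-1$ further rows. The resulting $r+1$ rows are independent, a contradiction. ∎

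**Lemma A.2.** *Let Assumption 3.1 hold, and let $\Theta$ and $\widetilde\Theta$ be primitive. Suppose that $\widetilde\Theta=\Theta U$ for a measurable $r\times r$ matrix $U$ with*

$$U(\omega^jz)\,\widetilde C_j\,U(z)^*=C_j,\qquad j=1,\dots,S-1. \tag{A.1}$$

*Then, after reordering the competing shocks, $U$ is a constant real nonsingular diagonal matrix.*

*Proof.* All matrices in (A.1) are invertible. Multiply equation $j+1$ on the right by the inverse of equation $j$, and replace $z$ by $\omega^{-j}z$. This gives

$$U_{il}(\omega z)\,\frac{\tilde c_{l,j+1}}{\tilde c_{lj}}=\frac{c_{i,j+1}}{c_{ij}}\,U_{il}(z),\qquad j=1,\dots,S-2 .$$

If $U_{il}$ is not the zero function, it is an eigenfunction of the rotation by $\omega$. Thus $U_{il}(\omega z)=\omega^dU_{il}(z)$ for some $0\le d<S$. It follows that $c_{ij}=\alpha\omega^{dj}\tilde c_{lj}$ for some $\alpha$ and all $j\ne0$. By Assumption 3.1, this can happen for at most one $i$ per column $l$. Hence $U$ is diagonal after reordering.

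By (A.1), $|U_{ii}|$ is constant. Dropping the index $i$, we obtain

$$\tilde\theta(z)=\lambda z^db(z^S)\theta(z),\qquad |b|=1 .$$

Write $\theta(z)=\sum_{k=0}^{S-1}z^k\theta^{(k)}(z^S)$, and call the entries of the $\theta^{(k)}(\zeta)$ the *components* of $\theta$. Primitivity says that they have no common inner divisor and that $\theta^{(0)}(0)\ne0$. The components of $z^d\theta$ are those of $\theta$, some multiplied by $\zeta$. Since $d<S$, those in $\theta^{(0)}$ are unchanged. So the components of $z^d\theta$ have no common inner divisor either.

The function $b$ is a quotient of components, so it is a unimodular element of $\mathcal N$. Thus $b=b_1/b_2$ with coprime inner functions $b_1,b_2$. Then $b_1$ divides all components of $\tilde\theta$, and $b_2$ divides all components of $z^d\theta$. Both are therefore constant. Now $\tilde\theta(0)\ne0$ forces $d=0$. The remaining constant is real because $\theta$ and $\tilde\theta$ have real coefficients. ∎

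*Proof of Theorem 3.1.* Write $\Theta^{[k]}=\Theta(\omega^kz)$, and let $\overline{\mathcal N}$ be the field of complex conjugates of $\mathcal N$. On the circle, rational functions belong to both fields. Conjugating Assumption 3.2 gives:

> (∗) A homogeneous polynomial of degree between $1$ and $r+1$ with coefficients in $\overline{\mathcal N}$ that vanishes at the entries of $\Theta^{[0]},\dots,\Theta^{[S-1]}$ is the zero polynomial.

*Step 1: the autoregressive filter.* Let $\mathbf B=\widetilde{\mathbf A}\mathbf A^{-1}$, where $\mathbf A$ and $\widetilde{\mathbf A}$ are the symbols of the two filters. It is rational with $\mathbf B(0)=I$. By stability, neither $\mathbf B$ nor its inverse has a pole in the closed disc. Observational equivalence gives $\mathbf B\mathbf G\mathbf B^*=\widetilde{\mathbf G}$.

Let $\Pi$ delete block row $0$, and let $Y_l$ be the $Sm\times r$ matrix with blocks $\Theta^{[k]}C_{k-l}$, $k=0,\dots,S-1$. By (2), block column $0$ of this identity yields

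$$\sum_{l=0}^{S-1}\Pi\mathbf BY_l\,\Theta^{[l]*}\,\mathbf B_{0l}^*\equiv\widetilde M\widetilde\Theta^*\pmod{\mathcal F}$$

entrywise. Let $\ell\in\mathcal N^{1\times n}$ satisfy $\ell\widetilde M=0$, and multiply by $\ell$ on the left. Each entry on the left is then a linear form over $\mathcal N$ in the entries of the $\overline{\Theta^{[l]}}$, and it lies in $\mathcal F$. By Assumption 3.2, its coefficients vanish. These coefficients are the products of an entry of $\ell\Pi\mathbf BY_l$ and an entry of $\mathbf B_{0l}^*$. Thus $\ell\Pi\mathbf BY_l=0$ whenever $\mathbf B_{0l}\ne0$.

We have $\mathbf B_{00}\ne0$. Suppose that $\mathbf B_{0l}\ne0$ for some $l\ne0$ as well. Then $\Pi\mathbf B(Y_0,Y_l)$ has rank at most $\tilde r\le r$ over $\mathcal N$. By (∗), its minors of order $r+1$ still vanish when the $\Theta^{[k]}$ are replaced by arbitrary constant matrices $X_k$. They are then rational in $z$, and we may set $z=0$. So the matrix with block rows $(X_kC_k,\ X_kC_{k-l})$, $k\ne0$, always has rank at most $r$.

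By Lemma A.1, there is a constant $\lambda$ with $c_{1,k-l}=\lambda c_{1k}$ for all $k\ne0$. Taking $k=l$ gives $|\lambda|=c_{10}/|c_{1l}|$, which exceeds one because $v_1>0$. Since $S\ge3$, we can also take some $k\notin\{0,l\}$, and then $l-k$ in its place. Using $|c_{1,-j}|=|c_{1j}|$, we find

$$|c_{1,k-l}|=|\lambda||c_{1k}|,\qquad |c_{1k}|=|\lambda||c_{1,k-l}| .$$

Hence $|\lambda|=1$, a contradiction.

Block row $0$ determines a symbol, so $\mathbf B=\operatorname{diag}(B(\omega^kz))_k$ for a time-invariant filter $B$. Replace the competing structure by $(A,\ B^{-1}\widetilde\Theta,\ \tilde v,\ B^{-1}\tilde f(B^{-1})^*)$. This preserves its autocovariances, impulse responses and primitivity. We may therefore assume that $\widetilde A=A$, and so

$$M\Theta^*=\widetilde M\widetilde\Theta^*. \tag{A.2}$$

*Step 2: the column space of $M$.* If $\ell\widetilde M=0$ over $\mathcal N$, then $\ell M\Theta^*=0$, and Assumption 3.2 gives $\ell M=0$. The column space of $M$ is therefore contained in that of $\widetilde M$. By (∗) and the invertibility of the $C_k$, the matrix $M$ has rank $r$. Thus $\tilde r=r$ and $\widetilde M=MT$ for an invertible matrix $T$ over $\mathcal N$. Equation (A.2) now gives $\widetilde\Theta=\Theta U$, where $U=(T^*)^{-1}$ has entries in $\overline{\mathcal N}$.

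*Step 3: separating the shocks.* The matrix $(M,\widetilde M)$ has rank $r$ and block rows

$$\big(\Theta^{[k]}C_k,\ \Theta^{[k]}U(\omega^kz)\widetilde C_k\big),\qquad k=1,\dots,S-1 .$$

Its minors of order $r+1$ are homogeneous polynomials in the $\Theta^{[k]}$ with coefficients in $\overline{\mathcal N}$. By (∗), they are zero polynomials. Lemma A.1, applied at almost every $z$, shows that $C_k^{-1}U(\omega^kz)\widetilde C_k$ equals a matrix $T_1(z)$ that does not depend on $k$. Then $\widetilde M=MT_1$, so $T_1=T=(U^*)^{-1}$. This is (A.1), and Lemma A.2 completes the proof with $\Delta=U$. ∎

## Appendix B: Proof of Theorem 3.2

Assumption 3.1 holds on an open dense set. So does primitivity. Indeed, it is implied by the open condition that each $\theta_i(0)\ne0$ and the components of each $\theta_i$ have no common zero in the closed disc. Generic polynomials satisfy this condition.

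### B.1 Part (i)

Take finitely many distinct numbers $\rho_a\in(0,1)$. We claim that the functions

$$g_{ak}(z)=\overline{\log(1-\rho_a\omega^kz)}=\log(1-\rho_a\omega^{-k}/z),\qquad |z|=1,$$

are algebraically independent over $\mathcal N$. In a polynomial relation, clear denominators to make the coefficients bounded and analytic. By the Luzin–Privalov theorem, an analytic function with zero nontangential limits on a boundary set of positive measure vanishes identically. So the relation holds on the annulus $\max_a\rho_a<|z|<1$.

Continue the relation along a loop in the disc that encircles only the branch point $\rho_a\omega^{-k}$. This adds $2\pi\mathrm i$ to $g_{ak}$ and changes nothing else. Repeating such loops, we see that for each fixed $z$ the polynomial vanishes on a translate of a product of copies of $2\pi\mathrm i\mathbb Z$. All its coefficients vanish, which proves the claim.

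Now form infinitely many $m\times r$ matrices with entries $\log(1-\rho z)$, never using the same $\rho$ twice. For each matrix, take the $\mathcal N$-span of the monomials listed in Assumption 3.2. By the claim, the sum of these spans is direct. Since $\mathcal F$ is finite-dimensional, it meets only finitely many of them nontrivially. Hence one of the matrices, say $\varphi$, satisfies Assumption 3.2.

For $\Theta+t\varphi$, each monomial is a polynomial in $t$ whose leading coefficient is the corresponding monomial for $\varphi$. Their exterior product over $\mathcal N$, formed modulo $\mathcal F$, is therefore a nonzero polynomial in $t$. It has finitely many zeros. This proves the second assertion of (i), and shows that the exceptional set has empty interior.

It remains to show that the exceptional set is a countable union of closed sets. Let $f_\beta$ be the generators of $\mathcal F$ and $\pi_\alpha(\Theta)$ the monomials. Let $E_k$ be the set of $\Theta\in\ell^1$ that satisfy a relation

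$$\sum_\alpha g_\alpha\pi_\alpha(\Theta)=\sum_\beta h_\beta f_\beta,\qquad \max_\alpha\max_{|z|\le1/2}|g_\alpha(z)|\ge1/k,$$

with all $g_\alpha,h_\beta$ in the unit ball of $H^\infty$. The exceptional set is $\bigcup_kE_k$. The unit ball is weak-star sequentially compact, and weak-star convergence implies locally uniform convergence in the disc. Convergence in $\ell^1$ is uniform on the circle, and $f_\beta\in L^1$. Both displayed conditions therefore pass to limits along a subsequence, so $E_k$ is closed. ∎

### B.2 Part (ii)

First let $r=n$. Regard (4) as a smooth map of $(c_i,\theta_i)_{i\le n}$ between real Banach spaces, with $\ell^1$ norms. The columns of $M_k$ lie in the real $n$-dimensional space $\{(x_j)_{j=1}^{S-1}:x_j\in\mathbb C^m,\ x_{S-j}=\bar x_j\}$, which we identify with $\mathbb R^n$.

The condition that $\det M(z)\ne0$ on the circle is open. It is also dense. The columns of $M_0$ are $c_i\otimes\theta_i(0)$, and such tensors span $\mathbb R^n$. We can thus approximate any point by one with polynomial $\Theta$ and $\det M_0\ne0$. Replacing $\Theta(z)$ by $\Theta(\rho z)$ replaces $M(z)$ by $M(\rho z)$, and all but finitely many $\rho$ near one give the condition.

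At such a point, the derivative of $\Psi$ with respect to $\Theta$ in direction $H$ is

$$\Big(\sum_kM_kH_{k+h}'\Big)_{h\ge0}+\Big(\sum_kM^H_k\Theta_{k+h}'\Big)_{h\ge0},$$

where $M^H$ is (3) with $H$ in place of $\Theta$. We use the following case of the theorem of Gohberg and Krein (1960). For an absolutely summable square power series $M$ that is nonsingular on the circle, the map $x\mapsto(\sum_kM_kx_{k+h})_{h\ge0}$ is Fredholm on $\ell^1$, with index equal to the number of zeros of $\det M$ in the disc.

The first term is therefore Fredholm with nonnegative index. The second has operator norm at most a constant times $\|\Theta\|_1$ and finite rank for polynomial $\Theta$, so it is compact. The variables $c_i$ add $n(S-1)$ dimensions to the domain. Hence $D\Psi$ is Fredholm with index at least $n(S-1)\ge2n$.

The dimension of $\ker D\Psi$ is upper semicontinuous and integer-valued, so it is locally constant on an open dense set. There the rank theorem for Banach spaces (Abraham et al., 1988) applies: each level set of $\Psi$ is locally a manifold of dimension $\dim\ker D\Psi\ge2n$. If $r>n$, we apply this to the first $n$ shocks and hold the others fixed.

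Along this manifold, keep $A$ and $C_0$ fixed and set

$$\tilde f=f+\Theta C_0\Theta^*-\widetilde\Theta C_0\widetilde\Theta^* .$$

Near the given point, $\tilde f\ge0$ and $\tilde v>0$. By (2)–(4), all these structures are observationally equivalent.

Finally, restrict to the open dense set on which the structure is primitive and, for each $j$, the functions $\theta_i(\omega^jz)\theta_i(z)^*$, $i\le r$, are linearly independent. Density holds because the Gram determinants are polynomials in $\Theta$ that are nonzero at $\theta_i=(1+z^i)e$, with $e$ a unit vector.

Suppose that two nearby points of the manifold have the same responses up to order and scale. The columns of $\Theta$ are pairwise non-proportional, so the order is the same. If $\theta_i$ is multiplied by $\lambda_i$, equality of $F$ forces $c_i$ to be multiplied by $\lambda_i^{-2}$. Each such class therefore lies in an $n$-dimensional submanifold. Countably many of them cannot cover an open part of a manifold of dimension at least $2n$. ∎

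## Appendix C: Proofs of Theorem 4.1 and Corollary 4.1

### C.1 Reduction to Two Rank Conditions

Every structure in $\mathcal C(p,q,\tilde r)$ satisfies (5). In each season, the determinant of this linear system is a rational function of the parameters, because autocovariances of a stable finite-order model solve a linear Lyapunov equation. Take $\Theta=0$, $f=I_m$ and $A_t(L)=(1-L^p/2)I_m$. The autocovariance at lag $h$ is then a multiple of $I_m$ that is nonzero exactly when $p$ divides $h$. Each block row and block column of the system has exactly one nonzero block, so the determinant is nonzero. Hence $A$, and with it $\Psi$, is identified almost everywhere. For $p=0$ this step is not needed.

It remains to recover the points $x_i=(c_i,\theta_i)$ from $\Psi$. Let $\tau=\operatorname{diag}(\omega,\dots,\omega^{S-1})$ and $\theta^\sharp(z)=\theta(1/z)'$. Write $\theta_{[k]}$ for the coefficient of $z^k$ in a vector polynomial $\theta$. We call the coefficient of $z^{-h}$ *lag $h$*, and $[\cdot]_-$ retains the lags $h\ge0$. Then

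$$\Psi(x)=\sum_{i=1}^r\psi(x_i),\qquad \psi(c,\theta)=\big[M[c,\theta]\,\theta^\sharp\big]_-,\qquad M[c,\theta]=\sum_k(\tau^kc\otimes\theta_{[k]})z^k .$$

The map $\psi$ is invariant under the scaling $(c,\theta)\mapsto(\lambda^{-2}c,\lambda\theta)$. Each shock has $\nu=S-2+m(q+1)$ parameters modulo scaling. Consider two conditions at a point $x$.

- **(J)** The kernel of $D\Psi(x)$ consists of the $r$ scaling directions, so its rank is $r\nu$.
- **(H)** For each $i$: if $D^2\psi(x_i)(\delta,h)\in\operatorname{ran}D\Psi(x)$ for all $h$, then $\delta\in\operatorname{span}\{(c_i,0),(0,\theta_i)\}$.

By homogeneity, the two vectors in (H) always have the stated property. Thus (J) and (H) say that certain linear systems with polynomial coefficients have maximal rank, and together they form a Zariski-open condition. The formulas extend to complex $c_i$ and $\theta_i$, among which the real parameters are Zariski dense.

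The next lemma adapts the tangential contact criterion of Chiantini and Ottaviani (2012) and Chiantini et al. (2014).

**Lemma C.1.** *Let $q\ge1$, and let (J) and (H) hold at one complex point. Then, for almost every real $x$, every real solution $\tilde x$ of $\Psi(\tilde x)=\Psi(x)$ equals $x$ up to permutation and scaling.*

*Proof.* We use the dimension formula for semialgebraic maps, and the fact that semialgebraic selections exist and are smooth off a set of lower dimension (Bochnak et al., 1998).

Call a real point *good* if (J) and (H) hold, all $c_{ij}\ne0$, the first entry of each $\theta_i(0)$ is nonzero, and the components of each $\theta_i$ have no common zero. The remaining set $Z$ has positive codimension and is invariant under scaling. Its points with all $x_i\ne0$ lie on $r$-dimensional scaling orbits. Its other points have an image of dimension at most $(r-1)\nu$. Hence $\dim\Psi(Z)<r\nu$.

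Normalize the first entry of each $\theta_i(0)$ to one. On normalized good points, $\Psi$ is an immersion. So for almost every $x$, all solutions $\tilde x$ are good. If the lemma fails, there is therefore a smooth map $g$, from an open set of normalized good points to normalized good points, such that $\Psi\circ g=\Psi$ and $g(x)$ is never a permutation of $x$. Differentiation and (J) give

$$\operatorname{ran}D\Psi(g(x))=\operatorname{ran}D\Psi(x).$$

Along $x(t)=(t_ic_i,\theta_i)_{i\le r}$, this range is a fixed space $R$. Differentiate the inclusion $D\psi(g_l(x(t)))h\in R$ with respect to $t_i$ at $t=(1,\dots,1)$. By (H) and the normalization, the velocity of $g_l=(\tilde c_l,\tilde\theta_l)$ is a multiple of $(\tilde c_l,0)$. Differentiating $\sum_it_i\psi(x_i)=\sum_l\psi(g_l(x(t)))$ then shows that each $\psi(x_i)$ lies in the span of the $\psi(g_l(x))$. Both families are independent by (J). They thus span the same $r$-dimensional space $\Lambda$, and

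$$\psi(g_l(x))=\sum_ia_{li}(x)\psi(x_i)$$

with smooth coefficients.

Let $T_i=\operatorname{ran}D\psi(x_i)$ and $\widetilde T_l=\operatorname{ran}D\psi(g_l(x))$. Differentiating with respect to $x_i$ shows that $T_i\subset\widetilde T_l+\Lambda$ whenever $a_{li}\ne0$. The latter space has dimension at most $\nu+r-1$. By (J), $T_i+T_k+\Lambda$ has the larger dimension $2\nu+r-2$ for $i\ne k$. So each $\psi(g_l(x))$ is a multiple of a single $\psi(x_i)$. Since the sums agree, $\psi(g_i(x))=\psi(x_i)$ after reordering.

By Section 2.2, this means that

$$\tilde c_{ij}\,\tilde\theta_i(\omega^jz)\tilde\theta_i(z)^*=c_{ij}\,\theta_i(\omega^jz)\theta_i(z)^*,\qquad j\ne0 .$$

Hence $\tilde\theta_i=\theta_iU$ for a scalar function $U$ that satisfies (A.1). Lemma A.2 with one shock, whose proof involves only $j\ne0$, shows that $U$ is constant. The normalization gives $g_i(x)=x_i$, a contradiction. ∎

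A competitor with fewer shocks can be padded with zero columns. Theorem 4.1 therefore follows once (J) and (H) are verified at one complex point.

We use two formulas. For a direction $\eta$ with moving average part $H$ and induced change $\dot M$ of $M$,

$$D\Psi(x)\eta=\big[MH^\sharp+\dot M\Theta^\sharp\big]_- . \tag{C.1}$$

For $\delta=(\dot c,\dot\theta)$ and $\xi=M[\dot c,\theta_i]+M[c_i,\dot\theta]$,

$$D^2\psi(x_i)(\delta,(0,h))=\big[M[\dot c,h]\,\theta_i^\sharp+M[c_i,h]\,\dot\theta^\sharp+\xi\,h^\sharp\big]_- . \tag{C.2}$$

If $\deg\Theta\le d$ and $M_0$ is injective, the highest lag in (C.1) shows that every element of $\ker D\Psi(x)$ has degree at most $d$.

Below, $e$ is the first unit vector of $\mathbb C^m$. Since the tensors $c\otimes a$ span $\mathbb C^n$, generic ones are independent modulo a given subspace whenever the dimensions allow it.

### C.2 Verification in Case (i)

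Let $d=\lceil r/m\rceil$. The bound on $r$ implies $r\le(S-2)m$, so $d\le S-2$. Take a generic point $x^0=(c_i,a_i)_{i\le r}$ with constant vectors $a_i$. Then $M_0$ is injective, and $W=\operatorname{ran}M_0$ satisfies, for each $i$,

$$W\cap\{\dot c\otimes a_i+c_i\otimes\dot a:\ \dot c\in\mathbb C^{S-1},\ \dot a\in\mathbb C^m\}=\operatorname{span}\{c_i\otimes a_i\}, \tag{C.3}$$

$$W\cap(\tau^kc_i\otimes\mathbb C^m)=\{0\},\qquad k=1,\dots,S-1. \tag{C.4}$$

Indeed, the required dimension inequalities are $(S+m-2)+(r-1)\le n$ and $(m+1)+(r-1)\le n$, and both hold.

Choose an $m\times r$ polynomial $K(z)=\sum_{h=1}^dK_hz^h$ such that $(K_1',\dots,K_d')$ has rank $r$. Let $x^t$ be $x^0$ with $tK$ added to its moving average. Restrict directions to those that fix the first entry of each $\theta_i(0)$. This subspace is complementary to the scaling directions. Split it as $E_1\oplus E_2$, where $E_1$ is the kernel of $D\Psi(x^0)$ in it. Define

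$$\mathcal L_t(\eta_1+\eta_2)=t^{-1}D\Psi(x^t)\eta_1+D\Psi(x^t)\eta_2 .$$

This map is polynomial in $t$, and for $t\ne0$ it has the same range as $D\Psi(x^t)$.

Elements $\eta_1=(\dot c_i,\dot a_i)_{i\le r}$ of $E_1$ have degree zero. By (C.1) and (C.2), lag $h\ge1$ of $\mathcal L_0(\eta_1+\eta_2)$ equals

$$\dot M K_h'+M_0H_h'. \tag{C.5}$$

Here $\dot M$ has columns $\dot c_i\otimes a_i+c_i\otimes\dot a_i$, the series $H$ belongs to $\eta_2$, and $K_h=0$ for $h>d$.

Suppose that $\mathcal L_0(\eta_1+\eta_2)=0$. By (C.5) and the choice of $K$, the columns of $\dot M$ lie in $W$. Then (C.3) and the restriction on directions give $\dot a_i=0$ and $\dot c_i=\alpha_ic_i$. Since $\eta_1\in E_1$, we have $M_0\operatorname{diag}(\alpha)(a_1,\dots,a_r)'=0$. So $\eta_1=0$, and then $\eta_2=0$. Thus $\mathcal L_0$ is injective, and (J) holds at $x^t$ for small $t\ne0$.

Next suppose that $D^2\psi(x_i^0)(\delta,h)\in\operatorname{ran}\mathcal L_0$ for all $h$. By (C.5), every lag above $d$ in (C.2) then has its columns in $W$.

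- For $h=ze$, lag $k>d$ is $(\tau c_i\otimes e)\dot\theta_{[k+1]}'$. By (C.4), $\deg\dot\theta\le d+1$.
- For $h=z^qe$ and $0\le k\le d+1$, lag $q-k$ is $\xi_{[k]}e'$, and $q-k>d$. Thus $\xi_{[k]}\in W$. For $1\le k\le d+1\le S-1$ we have $\xi_{[k]}=\tau^kc_i\otimes\dot\theta_{[k]}$, so $\dot\theta_{[k]}=0$ by (C.4). For $k=0$, (C.3) gives $\delta\in\operatorname{span}\{(c_i,0),(0,a_i)\}$.

Consider the linear system $D^2\psi(x_i^t)(\delta,h)=\mathcal L_t\eta_h$, with $h$ ranging over a basis and unknowns $\delta$ and $(\eta_h)_h$. At $t=0$ its solution space has dimension at most two. The same then holds for small $t$, which proves (H) at $x^t$. ∎

### C.3 Verification in Case (ii)

Let $\kappa(q)$ be the smallest dimension of $\ker D\Psi$ over complex points of order $q$. At a generic point of order $d$, $M_0$ is injective, so the kernel does not grow when that point is viewed in order $q\ge d$. Thus $\kappa$ is nonincreasing. Fix $d\ge\max(S,2r)$ such that $\kappa(q)=\kappa(d)$ for all $q\ge d$.

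Choose a point $x$ of order $d$ with kernel dimension $\kappa(d)$ and the following properties.

(a) All $c_{ij}\ne0$. No $c_l$ is proportional to any $\tau c_i$, or to $c_i$ with $i\ne l$.

(b) The $2r$ polynomials $\theta_l$ and $z\theta_l$ are linearly independent.

(c) The matrices $M_d$ and $(M_0,\ \tau c_i\otimes e)$, $i\le r$, are injective.

(d) $M(z)$ is injective for every $z\in\mathbb C$.

Each property is generic. For (b), take $\theta_l=z^{2l}e$ as an example. For (c), use $r+1\le n$. For (d), fix $z\ne0$ and nonzero $c_{ij}$. By interpolation, $\Theta\mapsto M(z)$ maps onto $\mathbb C^{n\times r}$. Rank deficiency therefore has codimension $n-r+1\ge2$, and its union over $z$ has positive codimension. The case $z=0$ is covered by (c).

Let $q\ge q_0=(r+2)d+2$, and view $x$ in order $q$. Suppose that $\delta$ satisfies the premise of (H) for shock $i$. By (C.1), at lags above $d$ the expression (C.2) agrees with $MH^\sharp$ for some $H$ of degree at most $q$, which depends on $h$.

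For $h=ze$, it follows that $MH^\sharp-(\tau c_i\otimes e)\,z\dot\theta^\sharp$ has no lag above $d$. By (c), a highest-lag comparison shows that neither $H^\sharp$ nor $z\dot\theta^\sharp$ has such a lag. Hence $\dot\theta$ and $\xi$ have degree at most $d+1$.

For $h=z^qe$, it follows that $\xi z^{-q}e'-MH^\sharp$ has no lag above $d$. Multiplying by $z^q$, and by $e$ on the right, gives $\xi\equiv M\pi\pmod{z^{q-d}}$ for a polynomial vector $\pi$. Every minor of order $r+1$ of $(M,\xi)$ is thus divisible by $z^{q-d}$. Its degree is at most $(r+1)d+1<q-d$, so it vanishes.

Therefore $\xi$ equals $M$ times a rational vector. This vector has no poles by (d), and its degree is at most one because $M_d$ is injective. Write its entries as $\alpha_l+\beta_lz$. Block $j$ of the identity, evaluated at $\omega^{-j}z$, reads

$$\dot\theta(z)=\sum_{l=1}^r\frac{c_{lj}}{c_{ij}}\big(\alpha_l+\beta_l\omega^{-j}z\big)\theta_l(z)-\frac{\dot c_j}{c_{ij}}\,\theta_i(z).$$

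By (b), the coefficients of $\theta_l$ and $z\theta_l$ on the right do not depend on $j$. By (a), all $\beta_l$ vanish, and $\alpha_l=0$ for $l\ne i$. Then $\dot c$ is proportional to $c_i$, and $\dot\theta$ is proportional to $\theta_i$. This proves (H).

The kernel dimension at $x$ is minimal in order $q$, so $D\Psi$ has constant rank near $x$. Any $\eta\in\ker D\Psi(x)$ thus extends to a smooth field of kernel vectors. Differentiating gives $D^2\Psi(x)(\eta,h)\in\operatorname{ran}D\Psi(x)$ for all $h$. By (H), $\eta$ equals $(\alpha_ic_i,0)_{i\le r}$ modulo scaling directions. Lag $d$ of $D\Psi(x)\eta=0$ is $M_0\operatorname{diag}(\alpha)\Theta_d'=0$. By (c), $M_0$ is injective and $\Theta_d$ has no zero column, so $\alpha=0$. This proves (J), and with it Theorem 4.1. ∎

### C.4 Proof of Corollary 4.1

At almost every structure, the system (5) is nonsingular, (J) holds and the conclusion of Lemma C.1 holds. Then $\hat A$ and $\widehat\Psi$ are smooth functions of $\hat\gamma$ near $\gamma$. By compactness and uniqueness, the minimizer is consistent up to permutation. By (J), $\Psi$ embeds a neighborhood of the true normalized parameter. Projection onto an embedded manifold is smooth near that manifold. With probability tending to one, the reordered minimizer is therefore a smooth function of $\hat\gamma$. The impulse responses are polynomials in the coefficients of $A$ and $\Theta$, and the delta method gives the result. ∎
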